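\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\corr}{\mathbf{corr}}
\newcommand{\vote}{\mathit{vote}}
\newcommand{\df}{\mathit{def}}
\newcommand{\low}{\mathrm{lq}}
\newcommand{\ext}{\mathrm{ex}}

\title{A Short Proof for Popular Critical Matchings\\ in the Many-to-Many Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a bipartite graph in which every vertex ranks its neighbours strictly and has a lower and an upper quota. A matching is \emph{critical} if it leaves as few lower-quota positions unfilled as possible. Nasre, Nimbhorkar, Ranjan and Sarkar proved that some critical matching is popular among the critical matchings, and that a largest such matching can be found in polynomial time. We give a short, self-contained proof of their theorem. One run of the ordinary Gale--Shapley algorithm on an auxiliary multigraph yields a matching together with prices on the edges. The prices give an inequality that is checked one vertex at a time. Criticality, popularity and maximum size each follow from it in a few lines, as do the Rural Hospitals theorem and the $2/3$ size bound of the same authors.
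\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns many-to-many matchings under two-sided preferences, with lower and upper quotas on both sides. Course allocation is a standard example: a student needs a minimum number of courses, and a course needs a minimum enrolment. It may be impossible to meet all these demands. One then meets as many as possible and lets the preferences decide among the allocations that do so.

An instance is a bipartite graph $G=(\cA\cup\cB,E)$. We write $V=\cA\cup\cB$ and ignore isolated vertices. For $X\subseteq E$, let $X(v)$ be the set of edges of $X$ at $v$. Each vertex $v$ has integer quotas $0\le q^-(v)\le q^+(v)$ and a strict ranking of its neighbours, which we treat as a ranking of $E(v)$. A \emph{matching} is a set $M\subseteq E$ with $|M(v)|\le q^+(v)$ for all $v$. We call $v$ \emph{under-subscribed}, \emph{deficient} or \emph{surplus} in $M$ when $|M(v)|$ is below $q^+(v)$, below $q^-(v)$ or above $q^-(v)$, respectively. The deficiencies of $v$ and of $M$ are
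\[
\df_v(M)=\bigl(q^-(v)-|M(v)|\bigr)_+ \qquad\text{and}\qquad \df(M)=\sum_{v\in V}\df_v(M),
\]
where $x_+=\max\{x,0\}$.

\begin{definition}[Critical Matching]
A matching is critical if it minimizes $\df$ over all matchings of $G$.
\end{definition}

\noindent\textbf{Popularity:}
We use the voting rule of~\cite{BK19,NNRS}. To compare matchings $N$ and $M$, a vertex $v$ pads the smaller of $N(v)\setminus M(v)$ and $M(v)\setminus N(v)$ with copies of a symbol $\bot$ until the sizes agree.\footnote{Equivalently, as in~\cite{NNRS}, both $N(v)$ and $M(v)$ are padded to size $q^+(v)$, and the common entries, including the common copies of $\bot$, cast no vote.} It ranks $\bot$ below every edge. A \emph{correspondence} $\corr_v$ is any bijection from the first padded set to the second. Let $\vote_v(e,f)$ be $1$ if $v$ prefers $e$ to $f$, and $-1$ if it prefers $f$ to $e$. For $\corr=(\corr_v)_{v\in V}$, put
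\[
\vote_v(N,M,\corr_v)=\sum_{(e,f)\in\corr_v}\vote_v(e,f),
\qquad
\Delta(N,M,\corr)=\sum_{v\in V}\vote_v(N,M,\corr_v).
\]
Exchanging $N$ and $M$ and inverting the bijections changes the sign of $\Delta$.

\begin{definition}[Popular Critical Matching]
A critical matching $M$ is a popular critical matching if $\Delta(N,M,\corr)\le 0$ for every critical matching $N$ and every $\corr$.
\end{definition}

\noindent\textbf{Our results:}
We give new proofs of the three theorems of Nasre, Nimbhorkar, Ranjan and Sarkar~\cite{NNRS}. The first is their main result.

\begin{theorem}\label{theo:main}
Every bipartite instance $G$ with strict preferences and with lower and upper quotas on both sides has a popular critical matching. One of maximum size can be computed in $O(|E|^2)$ time.
\end{theorem}

\begin{theorem}\label{theo:rural}
In such an instance, each vertex has the same number of partners in all maximum size popular critical matchings.
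\end{theorem}

\begin{theorem}\label{theo:size}
In such an instance, a maximum size popular critical matching has at least $2/3$ as many edges as a maximum size matching.
\end{theorem}

All three come from one inequality. For any even $W>0$ we find a matching $M$ such that, for \emph{every} matching $N$, critical or not, and every $\corr$,
\begin{equation}\label{eq:main}
\Delta(N,M,\corr)+\sum_{v\in V}\bigl(|N(v)|-|M(v)|\bigr)_+\ \le\ W\bigl(\df(N)-\df(M)\bigr).
\end{equation}
The left side is at least $-2|E|$, so a large $W$ forces $M$ to be critical. For critical $N$ the right side is then zero. Hence $N$ does not beat $M$, and it loses to $M$ if it is larger.

\medskip
\noindent\textbf{Handling the many-to-many setting:}
Earlier reductions to stable matching~\cite{Kav21,NNRS21} copy each vertex at several \emph{levels}. As shown in~\cite{NNRS}, their natural many-to-many extension can match the same pair twice. That paper therefore designs a proposal algorithm in which capacities change during the run. Its analysis builds a cloned graph from the output and lifts each rival matching to that graph. It then proves criticality by alternating paths, popularity by a dual certificate, and maximum size by complementary slackness.

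We return to a reduction. We place two nodes of capacity one on every edge, so that no pair can be matched twice, and we read levels as prices. The reduction treats $\cA$ and $\cB$ alike, and any stable matching of the reduced instance will do. The proof of Theorem~\ref{theo:main} uses no lifting of rival matchings, no alternating paths, no linear programming and no matroids. Its only tool is the Gale--Shapley theorem, whose proof we recall.

\medskip
\noindent\textbf{Related work:}
Popularity goes back to G\"ardenfors~\cite{Gar75}. Kavitha~\cite{Kav14} used proposals at several levels to find large popular matchings, and Brandl and Kavitha~\cite{BK19} treated the many-to-many case without lower quotas. Lower quotas were handled on one side by Nasre and Nimbhorkar~\cite{NN17}, and on both sides in the one-to-one~\cite{Kav21} and many-to-one~\cite{NNRS21} settings.

The closest other work represents levels by parallel copies of edges. Following Kamiyama~\cite{Kam20}, Cs\'aji, Kir\'aly and Yokoi~\cite{CKY24} find a maximum size popular matching under matroid constraints, without lower quotas. They compute a matroid kernel and count votes along alternating paths and cycles. Cs\'aji, Kir\'aly, Takazawa and Yokoi~\cite{CKTY} find popular maximum-weight solutions, and popular critical solutions for a matroidal notion of criticality, by transforming the matroids and duplicating elements. Those results allow more general constraints than ours but, as stated, do not maximize size. Cs\'aji uses edge copies for critical relaxed stable matchings~\cite{Csa23}, where criticality is proved by following an alternating path through the levels, and for popular fractional matchings~\cite{Csa24}. Kavitha and Makino~\cite{KM24} use them for many-to-many popular perfect matchings, with a side constraint that allows one copy of each edge.

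Our ingredients are borrowed. Parallel copies ranked in opposite orders come from the work just cited, and reading them as discrete payments goes back to Crawford and Knoer~\cite{CK81} and Kelso and Crawford~\cite{KC82}. Placing two nodes on an edge is Tutte's device~\cite{Tut54}; Cechl\'arov\'a and Fleiner~\cite{CF05} use a related edge gadget for stable matchings with capacities. Our odd prices play the role of the odd dual values in~\cite{BK19,NNRS}, and summing over the vertices is the usual proof that a competitive equilibrium is efficient. Our contribution is the particular reduction and inequality~\eqref{eq:main}, which replaces the separate arguments for criticality, popularity and size.

\section{Our algorithm}\label{sec:algo}

Informally, each vertex buys its edges. It will pay up to $W+1$ to fill a lower-quota position, and up to $1$ to fill any other position. Each edge has two sellers, one for each endpoint. Either both sell, and the edge enters the matching, or they pair up with each other.

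We first recall stable matchings. Let $H$ be a bipartite multigraph in which each node has a nonnegative integer capacity and a strict ranking of its edges. Let $S$ be a set of edges that respects the capacities. A node \emph{wants} an incident edge $h\notin S$ if it has spare capacity or prefers $h$ to one of its edges in $S$. An edge wanted by both ends \emph{blocks} $S$, and $S$ is \emph{stable} if no edge blocks it.

\begin{lemma}[Gale and Shapley~\cite{GS62}]\label{lem:GS}
Every such $H$ has a stable matching, and one can be found in linear time.
\end{lemma}

\begin{proof}
The classical argument allows capacities and parallel edges. Start with $S=\emptyset$. While a left node has spare capacity and an untried edge, it adds its best untried edge to $S$. If the right end now exceeds its capacity, that end removes its worst edge from $S$. At termination, no untried edge is wanted by its left end. No removed edge is wanted by its right end, which stays full with better edges. Each edge is tried at most once, and the worst edge of a full right node only moves up its list, so the time is linear.
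\end{proof}

Given $G$ and an even integer $W>0$, we define $H$ as follows.

\begin{itemize}
\item \textbf{Nodes:} Each $v\in V$ has two \emph{buyers}. The buyer $v^{\low}$ has capacity $q^-(v)$ and \emph{limit} $W+1$. The buyer $v^{\ext}$ has capacity $q^+(v)-q^-(v)$ and limit $1$. Each edge $e=(a,b)\in E$ has two \emph{sellers} $e_a$ and $e_b$, each of capacity one.

\item \textbf{Edges:} The seller $e_v$ is joined to each buyer of $v$ by one \emph{sale} at each odd price $x$ from $-W-1$ up to that buyer's limit. This sale pays $x$ to $e_v$. The sellers $e_a$ and $e_b$ are joined by one \emph{link} for each even $x$ with $|x|\le W+2$. This link pays $x$ to $e_a$ and $-x$ to $e_b$.

\item \textbf{Preferences:} A seller $e_v$ prefers higher pay, and at equal pay it prefers $v^{\low}$ to $v^{\ext}$. A buyer of $v$ prefers a lower price, and at equal prices it follows $v$'s ranking of $E(v)$.
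\end{itemize}

The rankings are strict, since sales pay odd amounts and links pay even amounts. The multigraph is bipartite: one side consists of the buyers of the vertices in $\cA$ and the sellers $e_b$ with $b\in\cB$.

\medskip
\noindent\textbf{The algorithm:} Set $W=2|E|+2$, compute a stable matching $S$ of $H$, and output
\[
M=\{\,e\in E:\ \text{both sellers of $e$ have a sale in $S$}\,\}.
\]
Since $H$ has $O(W|E|)$ edges, this takes $O(|E|^2)$ time. The value of $W$ plays no further role until Lemma~\ref{lem:critical}.

\medskip
Every seller is matched in $S$. Indeed, if one seller of $e$ were unmatched, the link that pays $W+2$ to the other seller would block, being that seller's first choice. So the two sellers of an edge outside $M$ are linked in $S$. It follows that $|M(v)|$ equals the number of sales that the two buyers of $v$ have in $S$. In particular, $M$ is a matching.

Let $p_v(e)$ be the amount paid to $e_v$ in $S$. We call it the \emph{price} of $e$ at $v$. It is odd for $e\in M$ and even for $e\notin M$. The next lemma contains all that we need from stability.

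\begin{lemma}\label{lem:prices}
The prices have the following properties. In items 2--4, $v$ is any vertex, $e$ is any edge of $E(v)\setminus M$, and $f$ is any edge of $M(v)$.
\begin{enumerate}
\item\label{it:sum} For an edge $g=(a,b)$, the sum $p_a(g)+p_b(g)$ is zero if $g\notin M$ and nonnegative if $g\in M$.
\item\label{it:vote} $\vote_v(e,f)\le p_v(e)-p_v(f)$.
\item\label{it:add} If $v$ is under-subscribed in $M$, then $p_v(e)\ge 2$. If $v$ is deficient in $M$, then $p_v(e)\ge W+2$.
\item\label{it:drop} $p_v(f)\le W+1$. If $v$ is surplus in $M$, then $p_v(f)\le 1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Proof of \ref{it:sum}:} The two payments of a link sum to zero, which settles $g\notin M$. If $g\in M$, both prices are odd, so a negative sum is at most $-2$. The link that pays $p_a(g)+1$ to $g_a$ would then pay at least $p_b(g)+1$ to $g_b$, and would block.

\smallskip
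\noindent\textbf{Proof of \ref{it:vote}:} Let $x=p_v(e)+1$. This number is odd and at least $-W-1$, and $e_v$ wants every sale at price $x$. The buyer matched to $f_v$ has limit at least $p_v(f)$ and must not want such a sale. So either $x>p_v(f)$, or $x=p_v(f)$ and $v$ prefers $f$ to $e$. In the first case $p_v(e)-p_v(f)\ge1$ by parity. In the second case both sides of the inequality equal $-1$.

\smallskip
\noindent\textbf{Proof of \ref{it:add}:} Suppose a buyer of $v$ with limit $L$ has spare capacity. It wants the sale from $e_v$ at price $L$, so $e_v$ does not want this sale. By parity, $p_v(e)\ge L+1$. If $v$ is under-subscribed, one of its buyers has spare capacity, and $L\ge1$. If $v$ is deficient, $v^{\low}$ has spare capacity, and $L=W+1$.

\smallskip
\noindent\textbf{Proof of \ref{it:drop}:} No limit exceeds $W+1$. If $v$ is surplus, then $v^{\ext}$ buys from some seller $g_v$, at a price $y\le 1$. If also $p_v(f)>1$, then $f_v$ sells to $v^{\low}$. The sale from $g_v$ to $v^{\low}$ at price $y$ then blocks, because $v^{\low}$ prefers the lower price and $g_v$ breaks the tie in favour of $v^{\low}$.
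\end{proof}

\section{Price inequality and criticality of $M$}\label{sec:critical}

\begin{lemma}\label{lem:main}
Inequality~\eqref{eq:main} holds for every matching $N$ and every $\corr$.
\end{lemma}

\begin{proof}
For $X\subseteq E$, write $p_v(X)=\sum_{e\in X(v)}p_v(e)$. Fix a vertex $v$, and let $d=|N(v)|-|M(v)|$ and $\delta=\df_v(N)-\df_v(M)$. We claim that
\begin{equation}\label{eq:local}
\vote_v(N,M,\corr_v)+d_+\ \le\ p_v(N\setminus M)-p_v(M\setminus N)+W\delta .
\end{equation}
By Lemma~\ref{lem:prices}(\ref{it:vote}), a pair of $\corr_v$ that consists of two edges contributes no more to the left side than to the right. It remains to account for the set $U$ of the $|d|$ edges paired with $\bot$. If $d=0$, then $U$ is empty and $\delta=0$.
\begin{itemize}
\item If $d>0$, then $U\subseteq N\setminus M$, and we need $2d\le p_v(U)+W\delta$. Here $v$ is under-subscribed in $M$, and we use Lemma~\ref{lem:prices}(\ref{it:add}). If $v$ is deficient in $M$, then $p_v(U)\ge(W+2)d$ and $\delta\ge-d$. Otherwise $p_v(U)\ge 2d$ and $\delta=0$.
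\item If $d<0$, then $U\subseteq M\setminus N$, and we need $p_v(U)\le |d|+W\delta$. We use Lemma~\ref{lem:prices}(\ref{it:drop}). If $v$ is surplus in $M$, then $p_v(U)\le|d|$ and $\delta\ge0$. Otherwise $p_v(U)\le(W+1)|d|$ and $\delta=|d|$.
\end{itemize}
This proves~\eqref{eq:local}. Now sum over all $v$. By Lemma~\ref{lem:prices}(\ref{it:sum}), $\sum_v p_v(N\setminus M)=0$ and $\sum_v p_v(M\setminus N)\ge0$, which gives~\eqref{eq:main}.
\end{proof}

\begin{lemma}\label{lem:critical}
The matching $M$ is critical.
\end{lemma}

\begin{proof}
Take any matching $N$ and any $\corr$. Each negative vote in $\Delta(N,M,\corr)$ is cast for an edge of $M$ by one of its two endpoints. So the left side of~\eqref{eq:main} is at least $-2|M|>-W$. The integer $\df(N)-\df(M)$ is therefore greater than $-1$.
\end{proof}

\section{Popularity and size of $M$}\label{sec:popular}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
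Let $N$ be a critical matching. By Lemma~\ref{lem:critical}, $\df(N)=\df(M)$. So for every $\corr$, inequality~\eqref{eq:main} gives
\[
\Delta(N,M,\corr)\ \le\ -\sum_{v\in V}\bigl(|N(v)|-|M(v)|\bigr)_+\ \le\ 0 .
\]
Thus $M$ is a popular critical matching. If $N$ is also a popular critical matching, it does not lose to $M$, so $\Delta(N,M,\corr)\ge0$. The sum then vanishes, that is,
\begin{equation}\label{eq:degrees}
|N(v)|\le|M(v)|\qquad\text{for all } v\in V.
\end{equation}
Hence $|N|\le|M|$. The running time was shown in Section~\ref{sec:algo}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:rural}]
If $N$ is a popular critical matching with $|N|=|M|$, then~\eqref{eq:degrees} holds with equality at every vertex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:size}]
Starting from $M$, the standard augmenting path algorithm reaches a maximum size matching $N$ without lowering any degree. Hence $\df(N)\le\df(M)$, and the sum in~\eqref{eq:main} equals $2k$, where $k=|N|-|M|$. Under any $\corr$, the matching $N$ wins $2k$ votes against $\bot$ and loses at most $2|M|$ votes. So~\eqref{eq:main} gives $(2k-2|M|)+2k\le0$. Thus $k\le|M|/2$, and $|M|\ge\frac23|N|$.
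\end{proof}

\section{Conclusion}

For bipartite instances with strict preferences and two-sided lower quotas, we reduced the maximum size popular critical matching problem to ordinary stable matching. The three theorems of~\cite{NNRS} follow from a single inequality, with the same $O(|E|^2)$ time bound. Appendix~\ref{app:time}, which the proofs above do not need, shows that a smaller $W$ lowers the time to $O(|V||E|)$.

\appendix
\section{A smaller range of prices}\label{app:time}

Only Lemma~\ref{lem:critical} needed $W$ to be large. We show that it holds for every even $W>|V|$. The least such $W$ gives running time $O(|V||E|)$. For comparison, the algorithm of~\cite{NNRS} examines each edge at most $2+\sum_v q^-(v)$ times, so its bound is the better one when the lower quotas sum to much less than $|V|$.

Suppose that $\df(N)<\df(M)$ for some matching $N$, and put $d_v=|N(v)|-|M(v)|$. Direct the edges of $N\setminus M$ from $\cA$ to $\cB$, and those of $M\setminus N$ from $\cB$ to $\cA$. The in-degree and out-degree of $v$ differ by $|d_v|$. So these edges split into directed cycles and simple directed paths $P_1,\dots,P_r$, with each $v$ an end of exactly $|d_v|$ paths.

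Let $N_i=M\oplus P_i$. Passing from $M$ to $N_i$ moves the degree of each end of $P_i$ one step towards its degree in $N$, and changes no other degree. So $N_i$ is a matching. Since $\df_v$ is a convex function of the degree of $v$,
\[
\sum_{i=1}^r\bigl(\df(N_i)-\df(M)\bigr)\ \le\ \df(N)-\df(M)\ <\ 0 .
\]
Hence $\df(N_i)\le\df(M)-1$ for some $i$, and~\eqref{eq:main} gives $\Delta(N_i,M,\corr)\le-W<-|V|$. This is impossible, because each vertex casts at most one vote between $N_i$ and $M$.

\end{document}
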